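\documentclass[reprint,amsfonts,amssymb,amsmath,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsthm,dsfont,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{crllr}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\id}{\mathds{1}}
\newcommand{\mbe}{\mathbb{E}}
\newcommand{\mbc}{\mathbb{C}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\mcy}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\begin{document}
\title{A commutant threshold for classical shadows from arbitrary compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical shadows protocol evolves a state with a random element of a group $G\subseteq{\rm U}(d)$ and measures it in a fixed basis. It is known that a suitable complex basis lets the orthogonal group imitate the full unitary group. In this work we determine, up to a polylogarithmic window, which compact groups can match the worst-case variance of unitary shadows. The answer depends only on the dimension $c$ of the commutant of $G$. If $c>d$, no basis is tomographically complete. If $c\le d/{\rm polylog}(d)$ and $d$ is large, then for most bases every observable $O$ has an unbiased estimator whose variance on every state is at most a universal constant times $\Tr[O^2]$. This covers all large irreducible representations of all compact groups. The estimators are nonlinear in $O$, which we show to be necessary in general. We also give a condition on the character of $G$ under which the standard estimator attains the unitary variance as $d\to\infty$, in a basis prepared by one polynomial-size circuit. Local real Cliffords, matchgates and qubit permutations all satisfy it. Our results concern sample complexity, not the cost of post-processing.
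\end{abstract}
\maketitle

\section{Introduction}
Classical shadows allow one to measure an unknown state $\rho$ first, and to decide afterwards which of its properties to predict~\cite{huang}. In the global unitary protocol, each copy is evolved by a Haar random unitary, or a random Clifford, and is then measured. The expectation values of any $M$ observables $O_i$ can be recovered to additive error $\varepsilon$ from
\begin{equation}\label{eq:sc}
S=\mco\left(\frac{\log M}{\varepsilon^2}\max_i\Tr[O_i^2]\right)
\end{equation}
copies, whatever the dimension $d$.

Much subsequent work replaces the unitary group by a smaller one, such as the fermionic Gaussian unitaries~\cite{zhao,wan}, the symplectic group~\cite{symplectic} or the orthogonal group~\cite{real}. A theory for general representations, built on bases adapted to the group, was recently given in Ref.~\cite{reps}. Smaller groups often leave some observables invisible, or visible only with a large variance. However, West, Mele, Larocca and Cerezo noticed that the basis can be to blame~\cite{real}. Orthogonal evolution with a real basis sees only real observables, yet with a suitable complex basis it reproduces unitary shadows as $d\to\infty$ (see also Ref.~\cite{schatzki}). This raises a question about the whole approach. Which limitations of a protocol belong to its group, and which can be removed by choosing the basis well?

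In this work we answer this question for the guarantee of Eq.~\eqref{eq:sc}. Let $c$ be the dimension of the space of operators that commute with $G$. If $c>d$, then every basis leaves some observable invisible. If $c$ is below $d$ by a polylogarithmic factor, then for large $d$ most bases attain Eq.~\eqref{eq:sc}, with a constant that does not depend on the group. Outside this window there is no intermediate behavior. In particular $G$ need not be a 3-design, or even a 2-design: acting irreducibly is more than enough.

The order of quantifiers matters here. If the basis were redrawn for every copy, then even the trivial group would give unitary shadows. Reusing a random unitary is also harmless when the state and observable are fixed independently of it~\cite{thrifty}. We ask instead for one basis that serves all states and observables, with no bias. The closest results of this kind that we know of, beyond those above, concern informational completeness of group orbits~\cite{dariano}, and measurements built from $\mco(d^2)$ independent random vectors~\cite{aubrun}. In our setting only $d$ vectors are random, and all remaining outcomes are generated by an arbitrary group.

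\section{Background}
Let $G$ be a closed subgroup of ${\rm U}(d)$, with Haar measure $dg$ and character $\chi(g)=\Tr[g]$. We assume that $G$ contains all global phases, since adding them changes neither the measurement nor $|\chi|$. We write
\begin{equation}
\chi_t=\int_G|\chi(g)|^t\,dg,\qquad c=\chi_2 .
\end{equation}
If $\mbc^d$ contains the irrep $\lambda$, of dimension $d_\lambda$, with multiplicity $m_\lambda$, then $c=\sum_\lambda m_\lambda^2$ is the dimension of the commutant. Thus $c=1$ exactly when $G$ is irreducible.

We scale the vectors of the measurement basis $\mcw=\{w_1,\dots,w_d\}$ to have length $\sqrt d$. In one round, we sample $g$, apply $g^\dagger$ to $\rho$, and obtain an outcome $k$. Let $\mu$ be the uniform probability measure on pairs $(k,g)$, and put
\begin{equation}
v=gw_k,\qquad Q_A(v)=\langle v|A|v\rangle .
\end{equation}
Then $\int vv^\dagger d\mu=\id$, and the record $(k,g)$ has distribution $Q_\rho\,d\mu$. An \emph{unbiased estimator} of a Hermitian $O$ is a real function $\hat o(k,g)$ with $\int\hat o\,Q_\rho\,d\mu=\Tr[\rho O]$ for all $\rho$. Let $O_0=O-\Tr[O]\id/d$. If the variances are $\mco(\|O_0\|_2^2)$, with $\|\cdot\|_2$ the Hilbert--Schmidt norm, then median-of-means estimation gives Eq.~\eqref{eq:sc}~\cite{huang}.

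The \emph{standard estimator} is defined through the measurement channel
\begin{equation}
\mcm_{G,\mcw}(A)=\frac1d\int Q_A(v)\,vv^\dagger\,d\mu .
\end{equation}
It is $\hat o=\Tr[O\hat\rho]$, where $\hat\rho=\mcm_{G,\mcw}^{-1}(vv^\dagger/d)$. For $G={\rm U}(d)$, the law of $v$ under $\mu$ is the uniform measure $\sigma$ on the sphere of radius $\sqrt d$. In that case the channel multiplies traceless operators by $1/(d+1)$, and~\cite{huang}
\begin{equation}\label{eq:varu}
\Var_{\rm U}[\hat o]=\tfrac{d+1}{d+2}\big(\Tr[O_0^2]+2\Tr[\rho O_0^2]\big)-\Tr[\rho O_0]^2 ,
\end{equation}
which is at most $3\|O_0\|_2^2$. Overcomplete measurements admit many other unbiased estimators, and these can have smaller variance~\cite{innocenti,caprotti}.

\section{Results}
Our main result is the following dichotomy. All proofs are in the Appendix.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that the following holds for every closed $G\subseteq{\rm U}(d)$.

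(a) If $c>d$, then for every basis there are two states with orthogonal supports and identical outcome distributions.

(b) If $c\le d/(\ln d)^{40}$, then a Haar random basis has the following property with probability $1-o(1)$ as $d\to\infty$, uniformly in $G$. Every Hermitian $O$ has an unbiased estimator with
\begin{equation}\label{eq:main}
\Var[\hat o]\le C\|O_0\|_2^2\quad\text{for all states }\rho .
\end{equation}
\end{thm}

Part (a) is a dimension count, and the substance lies in part (b). We have not optimized the exponent $40$. The basis is drawn once, before $\rho$ and the observables are chosen, and the estimator depends on $O$ but not on $\rho$.

As an example, take $n$ qubits and leave $r$ of them untouched. If $r>n/2$, no basis works, even with Haar random unitaries on the other qubits. If $r\le n/2-20\log_2n$ and $n$ is large, random single-qubit Paulis on the other qubits already give Eq.~\eqref{eq:sc}.

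We next ask when the standard estimator suffices, and when the basis can be made cheap. Both questions are addressed by showing that the orbit of a basis integrates polynomials almost as $\sigma$ does. Define
\begin{equation}
u_t=(\ln d)^{t+1}\,\frac{\chi_t}{d}.
\end{equation}

\begin{thm}\label{thm:design}
Fix $t\ge2$. There is a constant $C_t$ such that, for all large $d$ and every closed $G\subseteq{\rm U}(d)$, a Haar random basis satisfies
\begin{equation}\label{eq:design}
\left|\frac{\int|f(v)|^2d\mu}{\int|f|^2d\sigma}-1\right|\le C_t\big(\sqrt{u_t}+u_t\big)
\end{equation}
with probability at least $1-1/d$, simultaneously for all nonzero polynomial functions $f$ on the sphere of degree at most $t$ in $(v,\bar v)$. For $d=2^n$, the same holds for the basis prepared by a local random circuit with ${\rm poly}(n)$ gates, where the polynomial depends only on $t$.
\end{thm}

In particular, the orbit is a state $t$-design with vanishing relative error whenever $u_t\to0$. The cases $t=2,3$ control the channel and the variance.

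\begin{crllr}\label{cor:standard}
There is a universal constant $C$ with the following property. Let $d$ be large and $c\le d/(C\ln^3d)$, and draw the basis in either of the ways in Theorem~\ref{thm:design}. With probability at least $1-2/d$, the channel $\mcm_{G,\mcw}$ is invertible, and for all $\rho$ and $O$ the standard estimator obeys
\begin{equation}
\big|\Var[\hat o]-\Var_{\rm U}[\hat o]\big|\le C\big(\sqrt{u_3}+u_3\big)\|O_0\|_2^2 .
\end{equation}
\end{crllr}

Hence the phenomenon found in Ref.~\cite{real} for ${\rm O}(d)$ occurs for every family of groups with $\chi_3=o(d/\ln^4d)$. The first five rows of Table~\ref{tab} are examples, and for them the error is an inverse power of $d$. Local real Cliffords see only a $(3/4)^n$ fraction of operator space in the computational basis~\cite{real}, but followed by one fixed circuit they reproduce the global unitary variance. So does a random permutation of the qubits. Moreover $\chi_3\le cd$ always holds. For \emph{every} irreducible group on $n$ qubits, the standard estimator therefore has variance $\mco(n^4)\|O_0\|_2^2$ in a basis prepared by a polynomial-size circuit.

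\begin{table}[t]
\begin{tabular}{lcc}
\toprule
Group & $c$ & $\chi_3$\\
\midrule
${\rm O}(d)$, real Cliffords & $1$ & $\le\sqrt3$\\
${\rm O}(2)^{\otimes n}$, local real Cliffords & $1$ & $\le3^{n/2}$\\
Rotations of one spin & $1$ & $\le\sqrt d$\\
Matchgates & $2$ & $\le\sqrt{8n+4}$\\
Qubit permutations & $\binom{n+3}{3}$ & $\binom{n+7}{7}$\\
Paulis on $n-r$ qubits & $4^r$ & $4^rd$\\
Collective qubit rotations & $\frac1{n+1}\binom{2n}{n}$ & \\
\bottomrule
\end{tabular}
\caption{Examples, derived in Appendix~\ref{app:ex}. For $n\ge5$, collective rotations have $c>d$ and fail in every basis.}
\label{tab}
\end{table}

When $c$ is large, the standard estimator cannot deliver Theorem~\ref{thm:main}. Nor can any other rule that stores one operator per outcome.

\begin{prop}\label{prop:linear}
Suppose that $G$ has $N$ elements up to phases. For any basis and any Hermitian snapshots with $\mbe[\hat\rho]=\rho$ for all $\rho$, there are a state and a rank-one projector $O$ such that $\Var\big[\Tr[O\hat\rho]\big]\ge d^2/N-1$.
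\end{prop}

For Paulis on $n-r$ qubits this bound is $4^r-1$. It can be as large as $2^n/{\rm poly}(n)$ in cases where Theorem~\ref{thm:main} gives a constant. The cause is a small set of outcomes on which both the state and the observable are sharply peaked. To prove Theorem~\ref{thm:main}, we clip the large values of $Q_{O_0}$ and discard a small fraction of the basis vectors. We show that the resulting function has constant variance and a bias operator of norm at most $\|O_0\|_2/2$. Repeating the step on the bias gives a convergent series, as in the construction of Kashin representations by Lyubarskii and Vershynin~\cite{kashin}.

\section{Discussion}
We have shown that, once the basis is free, the ability of a compact group to attain Eq.~\eqref{eq:sc} is governed by the dimension of its commutant. Its higher commutants, which enter calculations by the Weingarten calculus, need not be known. The one obstruction, up to logarithms, is that the $d$ outcomes of the basis must resolve the $c$ invariant operators without any help from the group.

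Several questions remain. We do not settle the window $d/(\ln d)^{40}<c\le d$, although Corollary~\ref{cor:standard} narrows it to a factor $\mco(\ln^3d)$ for tomographic completeness. The bounds are asymptotic, and we make no claim of efficient post-processing. Theorem~\ref{thm:main} uses a Haar random basis, and our efficient circuits apply only to Theorem~\ref{thm:design} and its corollary. Finally, the complex basis of Ref.~\cite{real} is a product basis. It would be useful to know which other groups admit such a simple choice.

\begin{thebibliography}{99}
\bibitem{huang} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{zhao} A. Zhao, N. C. Rubin, and A. Miyake, Phys. Rev. Lett. \textbf{127}, 110504 (2021).
\bibitem{wan} K. Wan, W. J. Huggins, J. Lee, and R. Babbush, Commun. Math. Phys. \textbf{404}, 629 (2023).
\bibitem{symplectic} M. West, A. A. Mele, M. Larocca, and M. Cerezo, Random ensembles of symplectic and unitary states are indistinguishable, arXiv:2409.16500.
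\bibitem{real} M. West, A. A. Mele, M. Larocca, and M. Cerezo, Real classical shadows, arXiv:2410.23481.
\bibitem{reps} M. West \emph{et al.}, Classical shadows with arbitrary group representations, arXiv:2604.01429.
\bibitem{schatzki} L. Schatzki, Random real valued and complex valued states cannot be efficiently distinguished, arXiv preprint (2024).
\bibitem{thrifty} J. Helsen and M. Walter, Phys. Rev. Lett. \textbf{131}, 240602 (2023).
\bibitem{dariano} G. M. D'Ariano, P. Perinotti, and M. F. Sacchi, J. Opt. B \textbf{6}, S487 (2004).
\bibitem{aubrun} G. Aubrun and C. Lancien, Positivity \textbf{20}, 1 (2016).
\bibitem{innocenti} L. Innocenti \emph{et al.}, Shadow tomography on general measurement frames, arXiv:2301.13229.
\bibitem{caprotti} A. Caprotti, J. Morris, and B. Daki\'c, Post-processing optimization and optimal bounds for non-adaptive shadow tomography, arXiv:2601.16266.
\bibitem{kashin} Y. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory \textbf{56}, 3491 (2010).
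\bibitem{pisier} G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. \textbf{1206}, 167 (1986).
\bibitem{tropp} J. A. Tropp, Found. Trends Mach. Learn. \textbf{8}, 1 (2015).
\bibitem{meckes} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019).
\bibitem{dongarra} Z. Chen and J. J. Dongarra, SIAM J. Matrix Anal. Appl. \textbf{27}, 603 (2005).
\bibitem{haagerup} U. Haagerup and G. Pisier, Duke Math. J. \textbf{71}, 889 (1993).
\bibitem{rudelson} M. Rudelson, J. Funct. Anal. \textbf{164}, 60 (1999).
\bibitem{bhh} F. G. S. L. Brand\~ao, A. W. Harrow, and M. Horodecki, Commun. Math. Phys. \textbf{346}, 397 (2016).
\bibitem{kmr} F. Krahmer, S. Mendelson, and H. Rauhut, Commun. Pure Appl. Math. \textbf{67}, 1877 (2014).
\end{thebibliography}

\onecolumngrid
\appendix

\section{Preliminaries}
Throughout, $d$ is large and $L=\ln d$. We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend on the degree $t$ but never on $G$ or $d$. For operators, $\|\cdot\|$ is the operator norm. For a random element $Z$ of a seminormed space, $\|Z\|_{L^p}=(\mbe\|Z\|^p)^{1/p}$. The matrix $W$ has columns $w_k$, so that $W/\sqrt d$ is Haar distributed. A \emph{row} is a set $\{k\}\times G$, and $\|f\|_{(k)}^2=\int|f(k,g)|^2dg$. Gaussian vectors and matrices have independent standard complex entries, and derivatives are taken over the reals.

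We use five standard facts.
\begin{enumerate}
\item[(F1)] \emph{Maurey--Pisier inequality}~\cite{pisier}. Let $x,x'$ be independent Gaussian vectors, and let $F$ be smooth with values in a finite-dimensional seminormed space. For $p\ge1$, $\|F(x)-\mbe F\|_{L^p}\le\frac\pi2\|DF(x)[x']\|_{L^p}$. The proof integrates along the arc $x\sin\theta+x'\cos\theta$, so $F$ need only be smooth outside a closed set that this arc almost surely avoids.
\item[(F2)] \emph{Noncommutative Khintchine inequality}~\cite{tropp}. Let $Y$ be a matrix of size $d^{\mco(1)}$ that depends real-linearly on a Gaussian vector. For $p\ge L$, $\|Y\|_{L^p}\lesssim\sqrt p\,\big(\|\mbe YY^\dagger\|+\|\mbe Y^\dagger Y\|\big)^{1/2}$.
\item[(F3)] \emph{Matrix Bernstein inequality}~\cite{tropp}. Let $Y$ be a random matrix of size $d^{\mco(1)}$ with $\|Y\|\le b$ and $\|\mbe YY^\dagger\|,\|\mbe Y^\dagger Y\|\le s$. The mean $\bar Y$ of $r$ independent copies satisfies $\mbe\|\bar Y-\mbe Y\|\lesssim\sqrt{sL/r}+bL/r$.
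\item[(F4)] \emph{Gaussian concentration}~\cite{pisier}. For real-linear maps $B_1,\dots,B_N$ into a Euclidean space, $\mbe\max_i|B_ix|\lesssim\max_i(\mbe|B_ix|^2)^{1/2}+\sqrt{\ln N}\max_i\|B_i\|$.
\item[(F5)] \emph{Haar concentration}~\cite{meckes}. Let $f$ be real and $\ell$-Lipschitz in $\|\cdot\|_2$ on a set $\mck$ of matrices. If $\Pr[W\in\mck,\,f(W)\le m]\ge1/2$, then $\Pr[W\in\mck,\,f(W)>m+s]\le Ce^{-s^2/(C\ell^2)}$. This follows from the usual statement by extending $f$ to an $\ell$-Lipschitz function of all matrices.
\end{enumerate}

Our first lemma removes the dependence between basis vectors.

\begin{lemma}\label{lem:pisier}
Let $F$ be a smooth function of at most $\lceil d/2\rceil$ columns of a matrix, with values in a finite-dimensional seminormed space. If $X$ is a Gaussian matrix independent of $W$ and $1\le p\le d/2$, then
\[\|F(W)-\mbe F(W)\|_{L^p}\lesssim\|DF(W)[X]\|_{L^p}.\]
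\end{lemma}
\begin{proof}
Realize the $m\le\lceil d/2\rceil$ relevant columns as $\sqrt d\,Z(Z^\dagger Z)^{-1/2}$, with $Z$ a $d\times m$ Gaussian matrix. They are independent of the singular values $s_i$ of $Z$. The rank-deficient matrices have real codimension at least two, so (F1) applies to the composite function of $Z$.

In singular vector coordinates, the differential of $Z\mapsto Z(Z^\dagger Z)^{-1/2}$ has nonzero singular values $2/(s_i+s_j)$ and $1/s_i$. Its norm is thus $1/s_{\min}$. By Jensen's inequality, increasing the covariance of a centered Gaussian vector increases the moments of every seminorm. We obtain the bound $\frac\pi2\|\sqrt d/s_{\min}\|_{L^p}\|DF(W)[X]\|_{L^p}$. The standard estimate $\Pr[s_{\min}\le s\sqrt d]\le(Cs)^{d}$ for these dimensions~\cite{dongarra} shows that the first factor is $\mco(1)$.
\end{proof}

Let $\mcp_t$ be the space of complex-valued harmonic polynomials of degree at most $t$ on $\mbc^d=\mathbb R^{2d}$, with the norm of $L^2(\sigma)$. On the sphere, every polynomial of degree at most $t$ agrees with a unique element of $\mcp_t$. The homogeneous components of $f\in\mcp_t$ are orthogonal. The component of degree $s$ is $\langle\tau,v^{\otimes s}\rangle$ for a symmetric traceless tensor $\tau$ over $\mathbb R^{2d}$, and its norm is within constant factors of $\|\tau\|_2$. It follows that $\partial_jf\in\mcp_t$ and
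\begin{equation}\label{eq:grad}
\sum_{j=1}^{2d}\|\partial_jf\|^2\lesssim\|f\|^2 .
\end{equation}

\section{Proof of main results}

We begin with a single orbit. Define $A(w):\mcp_t\to L^2(G)$ by $(A(w)f)(g)=f(gw)$, and let $\dot A(w)$ be its derivative in an independent Gaussian direction $x$. The following argument iterates (F2), as in Ref.~\cite{haagerup}.

\begin{lemma}\label{lem:orbit}
Let $t\ge2$, $p=2\lceil L\rceil$ and $\Gamma=\max_k\big(\|A(w_k)\|^2+\mbe_x\|\dot A(w_k)\|^2\big)$. Then $\|\Gamma\|_{L^p}\lesssim L^t\chi_t$.
\end{lemma}
\begin{proof}
Since $d^{1/p}\le e$, it suffices to bound the $L^{2p}$ norms of $A(w)$ and $\dot A(w)$ for one $w\sim\sigma$, on each homogeneous degree $s\le t$. A Gaussian vector equals $w$ times an independent scalar with second moment one. By homogeneity we may therefore take $w$ to be Gaussian.

Contracting a traceless symmetric tensor with one or more copies of a Gaussian vector gives a tensor of mean zero. We can thus apply (F1) repeatedly, replacing the copies of $w$ one at a time by independent Gaussians. This bounds both operators in $L^{2p}$ by a constant times $Y_{0,s}$, where
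\[(Y_{j,m}\tau)(g)=\big\langle\tau,\ {\rm vec}(g)^{\otimes j}\otimes gx_1\otimes\dots\otimes gx_m\big\rangle .\]
Here $\tau$ is an arbitrary tensor, and $g$ is viewed as a real orthogonal matrix, whose trace is $2\,{\rm Re}\,\chi(g)$. The range consists of polynomials of degree at most $t$ in $g$, so it has dimension $d^{\mco(1)}$. Averaging over $x_m$ gives
\[\mbe_{x_m}Y_{j,m}Y_{j,m}^\dagger=\tfrac12Y_{j+1,m-1}Y_{j+1,m-1}^\dagger,\qquad
\mbe_{x_m}Y_{j,m}^\dagger Y_{j,m}=\tfrac12Y_{j,m-1}^\dagger Y_{j,m-1}\otimes\id .\]
By (F2), $\|Y_{j,m}\|_{L^{2p}}\lesssim\sqrt L\,\big(\|Y_{j+1,m-1}\|_{L^{2p}}+\|Y_{j,m-1}\|_{L^{2p}}\big)$.

Finally, $Y_{j,0}Y_{j,0}^\dagger$ is convolution with $(2\,{\rm Re}\,\chi)^j$, so its norm is at most $2^j\chi_j$. As $\chi_2\ge1$, we have $\chi_t\ge1$ and $\chi_j\le\chi_t^{j/t}\le\chi_t$. Hence $\|Y_{0,s}\|_{L^{2p}}^2\lesssim L^t\chi_t$.
\end{proof}

We now sum over the basis, closing the estimate by Rudelson's self-bounding argument~\cite{rudelson}. Let $\Lambda=\sup\int|f(v)|^2d\mu$ over unit $f\in\mcp_t$. Constant functions show that $\Lambda\ge1$.

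\begin{lemma}\label{lem:sample}
Let $t\ge2$ and $p=2\lceil L\rceil$. Fix $I\subseteq\{1,\dots,d\}$ and a smooth $h:\mbc^d\to\mbc$ with $|h|,|\nabla h|\le1$. Then
\[\bigg\|\sup_{f\in\mcp_t,\ \|f\|=1}\Big|\int_{I\times G}|hf|^2d\mu-\frac{|I|}d\int|hf|^2d\sigma\Big|\bigg\|_{L^p}\lesssim\sqrt{u_t}+u_t .\]
\end{lemma}
\begin{proof}
Splitting $I$ in two, we may assume that $|I|\le\lceil d/2\rceil$. Put $A_k=A(w_k)$ and $B_k=h_kA_k$, where $h_k$ is multiplication by $h(gw_k)$. Each $gw_k$ has law $\sigma$, so the supremum equals $\|F-\mbe F\|$ for $F=\frac1d\sum_{k\in I}B_k^\dagger B_k$. Its derivative is $DF[X]=(Y+Y^\dagger)/d$, with
\[Y=\sum_{k\in I}B_k^\dagger\dot B_k,\qquad\dot B_k=h_k\dot A_k+\dot h_kA_k .\]
Given $W$, the summands are independent and centered.

Since $\mbe_X|\dot h_k(g)|^2\le1$, the positive map $Z\mapsto\mbe_X\dot h_kZ\dot h_k^\dagger$ sends $\id$ to at most $\id$. Therefore $\|\mbe_X\dot B_k\dot B_k^\dagger\|\lesssim\Gamma$, and
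\[\|\mbe_XYY^\dagger\|\lesssim\Gamma\,\Big\|\sum_kB_k^\dagger B_k\Big\|\le\Gamma d\Lambda .\]
For unit $f$, Eq.~\eqref{eq:grad} gives
\[\mbe_X\|Yf\|^2\le\Gamma\sum_k\mbe_X\|\dot B_kf\|^2\lesssim\Gamma d\int\big(|\nabla f|^2+|f|^2\big)d\mu\lesssim\Gamma d\Lambda .\]
Lemma~\ref{lem:pisier}, (F2), the Cauchy--Schwarz inequality and Lemma~\ref{lem:orbit} now yield
\begin{equation}\label{eq:self}
\|F-\mbe F\|_{L^p}\lesssim\big(L\|\Gamma\|_{L^p}\|\Lambda\|_{L^p}/d\big)^{1/2}\lesssim\big(u_t\|\Lambda\|_{L^p}\big)^{1/2}.
\end{equation}
Take $h=1$ and add the two halves of the basis. This gives $\|\Lambda\|_{L^p}\le1+C(u_t\|\Lambda\|_{L^p})^{1/2}$, and so $\|\Lambda\|_{L^p}\lesssim1+u_t$. Substituting into Eq.~\eqref{eq:self} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
For a Haar random basis, apply Lemma~\ref{lem:sample} with $h=1$ and $I=\{1,\dots,d\}$, followed by Markov's inequality.

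For circuits, let $F=\frac1d\sum_kA_k^\dagger A_k$. Because $G$ contains the phases, every monomial in an entry of $F$ has equal degree, at most $t$, in $W$ and in $\bar W$. Thus $\Tr[(F-\id)^p]$ is a polynomial of the same kind in the unitary $W/\sqrt d$. Its degree is at most $tp$, and its coefficients have total modulus $d^{\mco(p)}$. An approximate unitary $tp$-design with error $d^{-\mco(p)}$ reproduces its Haar expectation to within $d^{-p}\le u_t^{p/2}$.

Local random circuits with ${\rm poly}(n,q,\log(1/\delta))$ gates are $\delta$-approximate $q$-designs~\cite{bhh}. Here $q=\mco(n)$ and $\log(1/\delta)=\mco(n^2)$. As $p$ is even and $(\dim\mcp_t)^{1/p}=\mco(1)$, the $L^p$ bound on $F-\id$ carries over, and Markov's inequality applies again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Let $e_2\le e_3$ be the suprema of the left side of Eq.~\eqref{eq:design} for $t=2,3$. By Theorem~\ref{thm:design} and the assumption on $c$, we may suppose that $e_2\le1/2$ and $e_3\lesssim\sqrt{u_3}+u_3$.

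The channel is self-adjoint and fixes $\id$. For traceless Hermitian $A$, the quantity $\Tr[A\,\mcm_{G,\mcw}(A)]=\frac1d\int Q_A^2d\mu$ is within a factor $1\pm e_2$ of $\|A\|_2^2/(d+1)$. So the channel is invertible, and $\mcm_{G,\mcw}^{-1}(O_0)=(d+1)O'$ for a traceless $O'$ with $\|O'-O_0\|_2\le2e_2\|O_0\|_2$.

The estimator of $O_0$ is $\hat o_0=\frac{d+1}dQ_{O'}$. Diagonalizing $\rho$ writes $Q_\rho\hat o_0^2$ as a sum of squared moduli of cubic polynomials. Hence $\mbe[\hat o_0^2]$ is within a factor $1\pm e_3$ of the second moment of the unitary protocol for $O'$. By Eq.~\eqref{eq:varu}, that second moment is a positive quadratic form bounded by $3\|\cdot\|_2^2$. Replacing $O'$ by $O_0$ changes it by $\mco(e_2)\|O_0\|_2^2$. Both protocols are unbiased, so the claim follows.
\end{proof}

We turn to Theorem~\ref{thm:main}(b). From now on $t=2$, $c\le d/L^{40}$, and $\Delta$ denotes a traceless Hermitian matrix with $\|\Delta\|_2=1$. Let $\eta=\sqrt{u_2}\le L^{-37/2}$, and let $T$ be the power of two in $[L^9,2L^9)$. For large $d$,
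\begin{equation}\label{eq:param}
T^2\eta\le1,\qquad T^4c\le d .
\end{equation}
Write $[x]_T=\max(-T,\min(x,T))$. For a real function $y(k,g)$, define the traceless Hermitian matrix
\[\mcr(y)=\int y\,(vv^\dagger-\id)\,d\mu,\qquad\text{so that}\qquad\Tr[\Delta\mcr(y)]=\int y\,Q_\Delta\,d\mu .\]
We have $\int Q_\Delta^2d\sigma=d/(d+1)$. By Theorem~\ref{thm:design}, with probability $1-o(1)$,
\begin{equation}\label{eq:frame}
\Lambda\le2\qquad\text{and}\qquad\sup_\Delta\|\mcr(Q_\Delta)-\Delta\|_2\le\tfrac1{10}.
\end{equation}

Let $\mck$ be the set of all $d\times d$ matrices whose columns satisfy $\int|\ip\phi v|^4d\mu\le4$ for every unit vector $\phi$. This set is convex. Since $\int|\ip\phi v|^4d\sigma\le2$, it contains $W$ whenever $\Lambda\le2$. The function $|\Delta v|^2$ is a convex combination of functions $|\ip\phi v|^2$, so
\begin{equation}\label{eq:four}
\int|\Delta v|^4d\mu\le4\quad\text{on }\mck .
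\end{equation}

The next lemma shows that no observable can concentrate on a few rows.

\begin{lemma}\label{lem:rows}
With probability $1-o(1)$, for all $\Delta$ and all $I$,
\[\int_{I\times G}Q_\Delta^2\,d\mu\lesssim(|I|/d)^{1/3}+\eta L .\]
\end{lemma}
\begin{proof}
Fix a nonempty $I$, and put $\beta=|I|/d$ and $f_I(W)=\sup_\Delta\frac1d\sum_{k\in I}\|Q_\Delta\|_{(k)}$. By Cauchy--Schwarz and Lemma~\ref{lem:sample}, $f_I\lesssim\beta+\sqrt{\beta\eta}$ with probability at least $3/4$.

On $\mck$, the rate of change of $f_I$ in a direction $X$ with columns $x_k$ is at most
\[\sup_\Delta\frac2d\sum_{k\in I}|x_k|\,\big\||\Delta v|\big\|_{(k)}\le\frac{2\|X\|_2}{\sqrt d}\sup_\Delta\Big(\int_{I\times G}|\Delta v|^2d\mu\Big)^{1/2}\lesssim\frac{\beta^{1/4}}{\sqrt d}\|X\|_2 ,\]
by Eq.~\eqref{eq:four}. Since $\mck$ is convex, this is a Lipschitz bound. There are at most $e^{\beta d\ln(e/\beta)}$ sets of size $\beta d$. Apply (F5) with $s=C\beta^{3/4}\sqrt{\ln(e/\beta)}\lesssim\beta^{2/3}$, and take a union bound over all sets of all sizes. With probability $1-o(1)$ we get $f_I\lesssim\beta^{2/3}+\sqrt{\beta\eta}$ for every $I$.

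Now let $q_1\ge q_2\ge\cdots$ be the numbers $\|Q_\Delta\|_{(k)}$ in decreasing order. Choosing for $I$ the $j$ largest gives $q_j^2\lesssim(j/d)^{-2/3}+\eta d/j$. Sum over $j\le|I|$ and divide by $d$.
\end{proof}

Next we show that clipping introduces little bias. The proof combines Maurey's empirical method with chaining in operator norm, following the strategy of Ref.~\cite{kmr}.

\begin{lemma}\label{lem:clip}
With probability $1-o(1)$, $\ \sup_\Delta\big\|\mcr\big(Q_\Delta-[Q_\Delta]_T\big)\big\|_2\le\frac1{10}$.
\end{lemma}
\begin{proof}
For $d^{-2}\le\delta\le1$, let $\mcy_\delta$ be the set of real functions with
\[|y|\le1,\qquad\int|y|\,d\mu\le\delta,\qquad\int|y(k,g)|\,dg\le\sqrt\delta\quad\text{for all }k .\]
This set does not depend on $W$. We first prove that
\begin{equation}\label{eq:light}
\mbe\sup_{y\in\mcy_\delta}\|\mcr(y)\|_2\lesssim\sqrt\delta\,\big(L\eta+L^2\delta^{1/8}\big).
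\end{equation}

\emph{Step 1: linearization.} Let $P$ be the orthogonal projection onto traceless Hermitian matrices. Then $\mcr(y)=P\int y\,vv^\dagger d\mu$, which has mean zero. Apply Lemma~\ref{lem:pisier} to each half of the basis, with the supremum over $y$ as the seminorm. The left side of Eq.~\eqref{eq:light} is at most a constant times $\mbe\sup_y\|PB_yX\|_2$, where
\[B_y=\int y\,B_{k,g}\,d\mu,\qquad B_{k,g}X=gx_k\,v^\dagger .\]
We condition on $W$. Up to a bounded factor, the contribution of $x_k$ to $PB_yX$ is a projection of $\frac1d\dot A_k^\dagger y(k,\cdot)$. The columns $x_k$ are independent, so
\begin{equation}\label{eq:hs}
\mbe_X\|PB_yX\|_2^2\lesssim\frac\Gamma{d^2}\sum_k\|y\|_{(k)}^2\le\frac{\delta\Gamma}d .
\end{equation}
For a matrix $Z$ with $\|Z\|_2=1$, Cauchy--Schwarz and $\int vv^\dagger d\mu=\id$ give
\begin{equation}\label{eq:diam}
\|B_y^\dagger Z\|_2^2=\frac1{d^2}\sum_k\Big|\int y\,g^\dagger Zv\,dg\Big|^2\le\frac{\sqrt\delta}d\int|Zv|^2d\mu=\frac{\sqrt\delta}d .
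\end{equation}

\emph{Step 2: covering numbers.} Given $y$, draw $(k,g)$ with density $|y|/\delta$ and set $Y={\rm sign}(y(k,g))B_{k,g}$. With the leftover probability, draw a null symbol and set $Y=0$. Then $B_y=\delta\,\mbe Y$ and $\|Y\|\le\sqrt d$.

The operator $B_{k,g}^\dagger B_{k,g}$ is $d$ times the projection onto column $k$, so $\|\mbe Y^\dagger Y\|\le\delta^{-1/2}$. The operator $B_{k,g}B_{k,g}^\dagger$ is right multiplication by $vv^\dagger$. By Cauchy--Schwarz,
\[\|\mbe YY^\dagger\|=\delta^{-1}\sup_{|\phi|=1}\int|y|\,|\ip\phi v|^2d\mu\le\sqrt{2\Lambda/\delta}.\]
By (F3) and Markov's inequality, $r$ samples satisfy $\|\delta\bar Y-B_y\|\le a_r$ with probability at least $1/2$, where
\[a_r=C\big(\Lambda^{1/4}\delta^{3/4}\sqrt{L/r}+\delta L\sqrt d/r\big).\]
For every $y$, the law of one sample $(k,g,{\rm sign})$, including the null symbol, is dominated by one fixed measure of mass $1+2/\delta$. For operators $B_y$ at mutual distances above $2a_r$, the events $\|\delta\bar Y-B_y\|\le a_r$ are disjoint. There can thus be at most $2(1+2/\delta)^r\le e^{CrL}$ such operators, and a maximal separated family is a $2a_r$-net.

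By Eq.~\eqref{eq:diam}, the single point $0$ is also a net, of radius $\delta^{1/4}/\sqrt d$. The smaller of this number and $\delta L\sqrt d/r$ is at most their geometric mean $\delta^{5/8}\sqrt{L/r}$. Hence $\{B_y:y\in\mcy_\delta\}$ contains a net of size at most $e^{CrL}$ and radius
\[b_r=C\Lambda^{1/4}\delta^{5/8}\sqrt{L/r}.\]
Also $\|B_y\|\le\min(\delta\sqrt d,\delta^{1/4}/\sqrt d)\le b_1$.

\emph{Step 3: chaining.} Write $B_y$ as a telescoping sum over the nets for $r=1,2,4,\dots$, stopping at the first $r\ge d^2$. At scale $r$ there are at most $e^{2CrL}$ increments, each of norm $\mco(b_r)$. By (F4) and Eq.~\eqref{eq:hs}, that scale contributes $\mco\big(\sqrt{\delta\Gamma/d}+\Lambda^{1/4}\delta^{5/8}L\big)$. The remainder obeys the same bound, because $\mbe\|X\|_2\le d$. There are $\mco(L)$ scales. Averaging over $W$, with $\mbe\Gamma\lesssim L^2c$ and $\mbe\Lambda\lesssim1$, proves Eq.~\eqref{eq:light}.

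\emph{Step 4: level sets.} Put $\delta_j=2\cdot4^{-j}$ for $T\le2^j\le d$. By Eq.~\eqref{eq:light},
\[\mbe\sum_j2^{j+1}\sup_{y\in\mcy_{\delta_j}}\|\mcr(y)\|_2\lesssim L^2\eta+L^2T^{-1/4}=o(1).\]
With probability $1-o(1)$, this sum is at most $1/20$, and both Eq.~\eqref{eq:frame} and Lemma~\ref{lem:rows} hold.

On this event, fix any $\Delta$. As $|Q_\Delta|\le d$, we can write $Q_\Delta-[Q_\Delta]_T=\sum_j2^{j+1}y_j$, where $|y_j|\le1$ and $y_j$ is supported on $\{2^j<|Q_\Delta|\le2^{j+1}\}$. That set has measure at most $\delta_j$. Call a row heavy for $j$ if $\int|y_j|dg>\sqrt{\delta_j}$ on it. Away from the heavy rows, $y_j$ belongs to $\mcy_{\delta_j}$, so these parts contribute at most $1/20$ in total.

There are at most $\sqrt{\delta_j}\,d$ heavy rows. By duality, Cauchy--Schwarz and Lemma~\ref{lem:rows}, their total contribution is
\[\lesssim\sum_j2^{j+1}\sqrt{\delta_j}\,\big(\delta_j^{1/6}+\eta L\big)^{1/2}\lesssim T^{-1/6}+L\sqrt{\eta L}=o(1).\qedhere\]
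\end{proof}

Clipping by itself bounds the variance by $T^2$. The last lemma removes this logarithmic loss on most rows.

\begin{lemma}\label{lem:state}
There is a universal $C_1$ such that, with probability $1-o(1)$, for all $\Delta$ and all states $\rho$,
\[\frac1d\sum_k\big\|\sqrt{Q_\rho}\,[Q_\Delta]_T\big\|_{(k)}\le C_1 .\]
\end{lemma}
\begin{proof}
Consider the seminorm $N(\psi)=\sup_\Delta\frac1d\sum_k\big\|\ip\psi v[Q_\Delta]_T\big\|_{(k)}$ on $\mbc^d$. Fix a unit $\psi$, and put $q=|\ip\psi v|^2$ and $h=\ip\psi v/\sqrt{T^2+q}$. This $h$ satisfies the hypotheses of Lemma~\ref{lem:sample}. The identity $q=T^2|h|^2+q^2/(T^2+q)$ gives
\[N(\psi)^2\le\sup_\Delta\int q\,[Q_\Delta]_T^2\,d\mu\le T^2\sup_\Delta\int|h|^2Q_\Delta^2\,d\mu+\int q^2d\mu .\]
We have $T^2\int|h|^2Q_\Delta^2d\sigma\le\int qQ_\Delta^2d\sigma\le3$, by the moment formula in Eq.~\eqref{eq:varu}. Lemma~\ref{lem:sample} and Eq.~\eqref{eq:param} then show that $W\in\mck$ and $N(\psi)\lesssim1$ with probability at least $1/2$.

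Let $\tau_\psi=\|\int g^\dagger\psi\psi^\dagger g\,dg\|$. On $\mck$, the rate of change of $N(\psi)$ in a direction $X$ is at most
\[\sup_\Delta\frac1d\sum_k|x_k|\Big(T\sqrt{\tau_\psi}+2\big\|\sqrt q\,|\Delta v|\big\|_{(k)}\Big)\le\frac{T\sqrt{\tau_\psi}+4}{\sqrt d}\,\|X\|_2 ,\]
by Cauchy--Schwarz and Eq.~\eqref{eq:four}.

Split $\mbc^d=H_1\oplus H_2$, where $H_1$ is the sum of the isotypic components with $d_\lambda\ge T^2$. For $\psi\in H_1$, Schur's lemma gives $\tau_\psi\le T^{-2}$, so the Lipschitz constant is $\mco(d^{-1/2})$. For $\psi\in H_2$ it is $\mco(Td^{-1/2})$, but this subspace is small:
\[\dim H_2\le T^2\sum_\lambda m_\lambda\le T^2c\le d/T^2 .\]
The unit sphere of $H_i$ has a $\frac12$-net of size at most $5^{2\dim H_i}$. In both cases, (F5) with a large constant $s$ permits a union bound over the net, with failure probability $\mco(e^{-d/T^2})$. The supremum of a seminorm on the sphere is at most twice its maximum on the net. By the triangle inequality, $N(\psi)\lesssim|\psi|$ for all $\psi\in\mbc^d$.

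Finally, given $\rho$, let $\psi=\rho^{1/2}x$ with $x$ Gaussian. Then $\mbe|\ip\psi v|^2=Q_\rho$ and $\mbe|\psi|\le1$. For a centered Gaussian vector in a Hilbert space, the root mean square of the norm is at most a constant times its mean. Applying this on each row bounds the quantity in the lemma by $C\,\mbe N(\psi)\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The Hermitian part of the commutant has real dimension $c>d$. It therefore contains some $A\ne0$ with $\langle w_k|A|w_k\rangle=0$ for all $k$. Then $\Tr[A]=0$, and $Q_A(gw_k)=0$ for all $g$ and $k$. The positive and negative parts of $A$, divided by their common trace, are the required states.

(b) Fix a basis for which Eq.~\eqref{eq:frame} and Lemmas~\ref{lem:rows}--\ref{lem:state} hold. We first allow the estimator to depend on the state. Given $\rho$, $\Delta$ and a constant $K$, let $I$ be the set of $k$ with $\|\sqrt{Q_\rho}\,[Q_\Delta]_T\|_{(k)}>K$. By Lemma~\ref{lem:state}, $|I|\le C_1d/K$. Let $f$ vanish on $I\times G$ and equal $[Q_\Delta]_T$ elsewhere. Then $|f|\le T$ and $\int f^2Q_\rho\,d\mu\le KC_1$. Moreover,
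\[\Delta-\mcr(f)=\big(\Delta-\mcr(Q_\Delta)\big)+\mcr\big(Q_\Delta-[Q_\Delta]_T\big)+\mcr\big(\mathbf 1_{I\times G}[Q_\Delta]_T\big).\]
The first two terms each have norm at most $1/10$. By duality, Cauchy--Schwarz and Lemma~\ref{lem:rows}, the third has norm $\mco\big((C_1/K)^{1/3}+\eta L\big)$. A large universal $K$ thus gives $\|\Delta-\mcr(f)\|_2\le1/2$.

Apply the same construction to the normalized residual, and continue. The rescaled functions form a series dominated by a geometric one. Its sum $f_\rho$ satisfies
\[\mcr(f_\rho)=\Delta,\qquad|f_\rho|\le2T,\qquad\int f_\rho^2\,Q_\rho\,d\mu\le4KC_1 .\]

It remains to remove the dependence on $\rho$. The set $\{f:|f|\le2T,\ \mcr(f)=\Delta\}$ is convex and weakly compact in $L^2(\mu)$. The functional $\int f^2Q_\rho\,d\mu$ is convex and weakly lower semicontinuous in $f$, and linear in $\rho$. By Sion's minimax theorem, a single $f$ in this set has $\int f^2Q_\rho\,d\mu\le4KC_1$ for all states.

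Given $O$ with $O_0\ne0$, take $\Delta=O_0/\|O_0\|_2$ and define
\[\hat o=\|O_0\|_2\Big(f-\int f\,d\mu\Big)+\frac{\Tr[O]}d .\]
Its mean is $\|O_0\|_2\Tr[\rho\,\mcr(f)]+\Tr[O]/d=\Tr[\rho O]$, and its variance is at most $4KC_1\|O_0\|_2^2$. If $O_0=0$, the constant $\Tr[O]/d$ serves.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
There are $Nd$ outcomes. They have effects $\Pi_i/N$, with $\Pi_i$ rank-one projectors, and snapshots $\hat\rho_i$. Unbiasedness means that $A\mapsto\frac1N\sum_i\Tr[\Pi_iA]\hat\rho_i$ is the identity map. Taking its trace gives $\sum_i\Tr[\Pi_i\hat\rho_i]=Nd^2$, so $\Tr[\Pi_i\hat\rho_i]\ge d$ for some $i$. Choose $\rho=O=\Pi_i$. Outcome $i$ then has probability $1/N$, so the second moment is at least $d^2/N$, while the mean is $1$.
\end{proof}

\section{On the examples of Table~\ref{tab}}\label{app:ex}
By Cauchy--Schwarz, $\chi_3\le\sqrt{c\chi_4}$. The number $\chi_4$ is the sum of the squared multiplicities of the irreps in operator space.

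For ${\rm O}(d)$ and the real Cliffords, operator space consists of three inequivalent irreps~\cite{real}. Thus $\chi_4=3$, and $\chi_4=3^n$ for their local versions. For a spin of dimension $d$, it contains the spins $0,\dots,d-1$ once each, so $\chi_4=d$.

For matchgates on $n\ge2$ qubits, the two parity sectors give $c=2$. Operator space is the sum of the exterior powers of $\mbc^{2n}$. Degrees $k$ and $2n-k$ are equivalent irreps for $k<n$, and degree $n$ splits into two further irreps. Hence $\chi_4=4n+2$.

A qubit permutation with $m$ cycles has trace $2^m$. So $\chi_t$ is the dimension of the symmetric subspace of $(\mbc^{2^t})^{\otimes n}$, which is $\binom{n+2^t-1}{n}$. For Paulis on $n-r$ qubits only the phases have nonzero trace, and $\chi_t=d^t/4^{n-r}$. For collective rotations, $c$ counts the singlets of $2n$ qubits, which is the $n$-th Catalan number.

\end{document}
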